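\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mutual information, binary matroids and Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe proved that a matroid is binary exactly when its rank function is the mutual information function of a multiple access channel with independent uniform binary inputs, and that every such channel is equivalent to a linear deterministic one. This note derives both theorems from one application of Parseval's identity. The mean squared bias of a parity of the inputs, given the output, lies between $0$ and $1$, and the identity shows that it is an integer. The parities for which it equals $1$ form the row space of the required matrix. No minors, circuits, bases or case analysis are involved. Sections 1 and 2 fix the notation and Section 3 gives the proof, followed by an explicit bound for binary channels whose mutual information function is nearly integer valued. Section 4 discusses larger alphabets and entropic matroids.
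\end{abstract}

\section{Information Measures}

Logarithms are in base $2$, and we condition only on values of positive probability. Let $m\geq 1$ and $E_m=\{1,\dots,m\}$. For $x\in\F_2^m$ and $S\subseteq E_m$, write $x[S]=(x[i])_{i\in S}$. A set $T\subseteq E_m$ is identified with its indicator vector in $\F_2^m$, so that $T\cdot x=\bigoplus_{i\in T}x[i]$ is the parity of $x$ on $T$.

\begin{definition}
A binary multiple access channel (MAC) with $m$ users is a family $W$ of probability distributions $W(\cdot|x)$, $x\in\F_2^m$, on a finite set $\Y$. Throughout, the input $X$ is uniform on $\F_2^m$, and the output $Y$ has law $W(\cdot|x)$ given $X=x$.
\end{definition}

\begin{definition}
The uniform mutual information function (UMIF) of $W$ is
$$\rho(S)=I(X[S];Y,X[S^c]),\qquad S\subseteq E_m.$$
\end{definition}

The inequalities $\sum_{i\in S}R_i\leq\rho(S)$ describe the rates that separate users can reach with uniform inputs. Since $X[S]$ and $X[S^c]$ are independent, the chain rule gives
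\begin{equation}\label{chain}
\rho(S)=I(X[S];Y\mid X[S^c])=I(X;Y)-I(X[S^c];Y).
\end{equation}
Thus $I(X[S];Y)=\rho(E_m)-\rho(S^c)$, and $\rho$ is integer valued if and only if every $I(X[S];Y)$ is an integer.

\begin{definition}
The mean squared bias of the parity $T\subseteq E_m$ is
$$b(T)=\E\Big[\,\E\big[(-1)^{T\cdot X}\mid Y\big]^2\,\Big]\in[0,1].$$
\end{definition}

We have $b(T)=0$ exactly when $T\cdot X$ is a fair bit given each value of $Y$, and $b(T)=1$ exactly when $T$ belongs to
$$V=\{T:\ T\cdot X\text{ is a function of }Y\}.$$
A sum of functions of $Y$ is a function of $Y$, so $V$ is a subspace of $\F_2^m$.

\section{Matroids}

Only the definitions are needed; see \cite{oxley} for background.

\begin{definition}
A matroid on $E_m$ is given by its rank function, a nondecreasing, submodular, integer valued function $r$ on the subsets of $E_m$ with $0\leq r(S)\leq|S|$.
\end{definition}

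\begin{definition}
Let $A$ be a matrix over $\F_2$ with columns indexed by $E_m$, and let $A_S$ consist of the columns in $S$. Then $A$ represents the matroid with rank function $S\mapsto\rank A_S$. A matroid that has such a representation is binary.
\end{definition}

The matrix $A$ also defines the linear deterministic MAC $W_A$, with output $AX$. By \eqref{chain}, the UMIF of $W_A$ takes at $S$ the value
\begin{equation}\label{linear}
H(AX\mid X[S^c])=H(A_SX[S])=\rank A_S.
\end{equation}

\section{Extremal Dependencies}

MACs with an integer valued UMIF arise as the limits of multi-user polarization \cite{at}. Theorems \ref{iso} and \ref{equiv} below, which describe them, are Theorems 5 and 6 of Abbe \cite{abbe}. There the first is deduced from Tutte's excluded minor theorem, and the second from an induction over disjoint unions of circuits. Another route, due to \c{S}a\c{s}o\u{g}lu, classifies the two-user channels by cases and then reaches longer parities recursively; see \cite[Section 3.1]{abbe}, \cite{at} and, for sources, \cite{extract}. The idea of showing that each parity is either revealed or hidden comes from that argument.

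For binary random vectors without a channel output, the analogue of Theorem \ref{iso} goes back to work on secret sharing by Beimel and Chor \cite{bc}. See also Goli\'c \cite{golic}, who uses correlation immune functions, Mat\'u\v{s} \cite{matus}, and Abbe and Spirkl \cite{as}, who use Tutte's theorem. One can transfer that analogue to a MAC by showing that all posterior laws have the same entropy function, dualizing, and (for Theorem \ref{equiv}) using the uniqueness of binary representations. The proof below needs neither the analogue nor these steps.

Its ingredients are classical. Counting codewords by support from a rank function underlies Greene's theorem \cite{greene} and its extensions to almost affine and quasi-uniform codes \cite{sa,cgb}. Squared Fourier coefficients stand in for the dual of a nonlinear code in Delsarte's theory \cite{delsarte}, and Fourier transforms of MAC posteriors are used for a different question in \cite{nt}. The first paragraph of the proof of Lemma \ref{key} is a conditional form of the known fact that a random vector with matroidal entropies (in the base of its alphabet size) is uniform on its support \cite{matus,as}. The step that we have not seen elsewhere is to obtain linearity from the integrality of the squared coefficients.

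\begin{definition}[\cite{abbe}]
A matroid is BUMAC if, after labelling its elements by $E_m$, its rank function is the UMIF of a binary MAC.
\end{definition}

\begin{thm}\label{iso}
The BUMAC matroids are exactly the binary matroids. More precisely, if the UMIF $\rho$ of a binary MAC is integer valued and the rows of $A$ span $V$, then $\rho(S)=\rank A_S$ for all $S\subseteq E_m$.
\end{thm}

The proof rests on one identity.

\begin{lemma}\label{key}
If the UMIF of a binary MAC is integer valued, then
\begin{equation}\label{main}
\sum_{T\subseteq S}b(T)=2^{I(X[S];Y)}\qquad\text{for all }S\subseteq E_m.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{chain}, the entropies $H(X[S]\mid Y)=|S|-I(X[S];Y)$ are integers. Each $\eta=H(X[i]\mid Y,X[J])$ is a difference of two of them, so it is $0$ or $1$. Accordingly, $X[i]$ is either determined by $(Y,X[J])$ or a fair bit given each value of $(Y,X[J])$. Either way, its nonzero conditional probabilities all equal $2^{-\eta}$. Reveal the bits of $X[S]$ one at a time. The probabilities multiply and the entropies add, so every nonzero value of $p(u|y)=\pp(X[S]=u\mid Y=y)$ equals $2^{-H(X[S]|Y)}$.

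Hence, for each $y$,
\begin{equation}\label{parseval}
\sum_{T\subseteq S}\Big(\sum_{u\in\F_2^S}(-1)^{T\cdot u}\,p(u|y)\Big)^2
=2^{|S|}\sum_{u\in\F_2^S}p(u|y)^2
=2^{|S|-H(X[S]|Y)}.
\end{equation}
The first equality is Parseval's identity: expand the square, and note that $\sum_{T\subseteq S}(-1)^{T\cdot(u+u')}$ is $2^{|S|}$ if $u=u'$ and $0$ otherwise. Averaging over $y$ gives \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
Binary matroids are BUMAC by \eqref{linear}.

Conversely, let $\rho$ be integer valued. By \eqref{main}, $b(S)$ equals the integer $2^{I(X[S];Y)}$ minus the sum of the $b(T)$ with $T\subsetneq S$. By induction on $|S|$, every $b(S)$ is an integer, and therefore $0$ or $1$. The left side of \eqref{main} thus counts the members of $V$ contained in $S$, and so
$$I(X[S];Y)=\dim\{T\in V:T\subseteq S\}.$$
Let the rows of $A$ span $V$. Restriction to the coordinates in $S$ maps $V$ onto the row space of $A_S$, with kernel $\{T\in V:T\subseteq S^c\}$. Hence
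\[
\rank A_S=I(X;Y)-I(X[S^c];Y)=\rho(S).\qedhere
\]
\end{proof}

The same identity describes the channel itself.

\begin{thm}\label{equiv}
Let $W$ be a binary MAC with integer valued UMIF $\rho$, and let $A$ be any matrix over $\F_2$ representing the matroid with rank function $\rho$. Then
$$I(AX;Y)=\rank A=I(X;Y).$$
\end{thm}

In other words, $AX$ can be computed from $Y$, and $Y$ is independent of $X$ given $AX$. Each of $W$ and $W_A$ can therefore be simulated from the output of the other.

\begin{proof}
By \eqref{chain} and \eqref{main}, an integer valued UMIF determines $b$, and hence $V$. So $W$ and $W_A$, which have the same UMIF by \eqref{linear}, have the same space $V$. For $W_A$ this space contains the rows of $A$. Thus $AX$ is a function of $Y$, and
\[
I(AX;Y)=H(AX)=\rank A=\rho(E_m)=I(X;Y).\qedhere
\]
\end{proof}

This completes the proof of both theorems. The rest of the note records by-products.

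\subsection{Linear forms from the rank function}

The correspondence obtained recursively in \cite[Lemma 6]{abbe} has a closed form.

\begin{corol}\label{forms}
The UMIF $\rho$ of a binary MAC is integer valued if and only if $I(T\cdot X;Y)\in\{0,1\}$ for all $T$. In that case these values determine $\rho$, and for $T\neq\emptyset$,
\begin{equation}\label{mobius}
I(T\cdot X;Y)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,2^{\rho(E_m)-\rho(S^c)}.
\end{equation}
\end{corol}

\begin{proof}
For $T\neq\emptyset$ the bit $T\cdot X$ is uniform, so if either of $b(T)$ and $I(T\cdot X;Y)$ lies in $\{0,1\}$, the two are equal. If $\rho$ is integer valued, we have seen that $b$ is the indicator of $V$ and that $V$ determines $\rho$. M\"obius inversion of \eqref{main} gives \eqref{mobius}.

Conversely, suppose that $b$ takes only the values $0$ and $1$. Fix $y$, and choose $x$ with $W(y|x)>0$. Then $\E[(-1)^{T\cdot X}\mid Y=y]$ is $(-1)^{T\cdot x}$ for $T\in V$ and $0$ otherwise. These are the Fourier coefficients of the uniform law on $x+V^\perp$, which is therefore the law of $X$ given $Y=y$. So $H(X[S]\mid Y)$ is the dimension of the projection of $V^\perp$ to $S$, an integer.
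\end{proof}

\begin{remark}
For Tutte's excluded minor $U_{2,4}$, which has rank function $\min(|S|,2)$ on $E_4$, the right side of \eqref{mobius} at $T=E_4$ is $4-8+6-4+1=-1$. A binary MAC with this UMIF would carry negative information about the sum of its inputs.
\end{remark}

\subsection{Quasi-Extremal Channels}

The argument tolerates errors, and gives an explicit form of \cite[Lemma 7]{abbe}. Write $h$ for the binary entropy function. We use the standard bounds
\begin{equation}\label{hb}
\frac{(2q-1)^2}{2\ln 2}\leq 1-h(q)\leq(2q-1)^2,\qquad 0\leq q\leq 1.
\end{equation}

\begin{lemma}
Let $\rho$ be the UMIF of a binary MAC with $m$ users. Suppose that $|\rho(S)-r(S)|\leq\e$ for all $S$, where $r$ is integer valued and $\delta:=3^{m+1}\e<1$. Put
$$n(S)=r(E_m)-r(S^c),\qquad c(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,2^{n(S)}.$$
Then $c(T)\in\{0,1\}$ and $|b(T)-c(T)|\leq\delta$ for all $T$. For $T\neq\emptyset$, we have $I(T\cdot X;Y)\leq\delta$ if $c(T)=0$, and $I(T\cdot X;Y)\geq1-h(\delta/2)$ if $c(T)=1$.
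\end{lemma}

\begin{proof}
Fix $S=\{i_1,\dots,i_s\}$, and let $S_k=\{i_1,\dots,i_k\}$. By \eqref{chain}, the number
$$I_k=1-H(X[i_k]\mid Y,X[S_{k-1}])=\rho(S_{k-1}^c)-\rho(S_k^c)\in[0,1]$$
is within $2\e<1$ of the integer $n_k=n(S_k)-n(S_{k-1})$. So each $n_k$ is $0$ or $1$, and their sum $n(S)$ lies in $\{0,\dots,s\}$. In particular, $c$ is integer valued.

Let $(1+U_k)/2$ be the conditional probability, given $(Y,X[S_{k-1}])$, of the value actually taken by $X[i_k]$. Then $|U_k|\leq1$. The first equality in \eqref{parseval} holds for every binary MAC, and gives
$$F(S):=\sum_{T\subseteq S}b(T)=\E\big[2^s\,p(X[S]\,|\,Y)\big]=\E\prod_{k=1}^s(1+U_k).$$
By Jensen's inequality, $F(S)\geq2^{I(X[S];Y)}\geq2^{n(S)-2\e}\geq2^{n(S)}-3\e\,2^s$.

For an upper bound, let $q_k=\pp(X[i_k]=1\mid Y,X[S_{k-1}])$. Both $U_k$ and $U_k^2$ have conditional mean $(2q_k-1)^2$. If $n_k=0$, then \eqref{hb} gives
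$$\E U_k=\E U_k^2\leq(2\ln2)I_k\leq3\e.$$
A product of two or more such $U_k$ also has mean at most $3\e$, because $|U_jU_k|\leq(U_j^2+U_k^2)/2$. Bound by $2$ each of the $n(S)$ factors $1+U_k$ with $n_k=1$, and expand the product of the others. This yields
$$F(S)\leq2^{n(S)}\big(1+3\e\,2^{s-n(S)}\big)=2^{n(S)}+3\e\,2^s.$$
By M\"obius inversion, $|b(T)-c(T)|\leq3\e\sum_{S\subseteq T}2^{|S|}\leq\delta<1$, which forces $c(T)\in\{0,1\}$.

Finally, let $T\neq\emptyset$ and $\theta=\E[(-1)^{T\cdot X}\mid Y]$. By \eqref{hb}, $I(T\cdot X;Y)\leq\E\theta^2=b(T)$, which settles the case $c(T)=0$. If $c(T)=1$, the best guess of $T\cdot X$ from $Y$ fails with probability $\E(1-|\theta|)/2\leq(1-b(T))/2\leq\delta/2$, and Fano's inequality gives the stated bound.
\end{proof}

\section{Extensions}

\subsection{Larger alphabets}

The induction in the proof of Theorem \ref{iso} works because a binary vector is determined by its support. Over a larger field, the same computation shows only that the total squared bias of all linear forms with a given support is an integer. We make no claim about that case. For random vectors without a channel output, representability over $\F_q$ is known for alphabets of size $q=3,4,5$ \cite{bc,kk4,kk5} and fails for $q=9$ \cite{sa}.

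\subsection{Entropic matroids}

The additive noise channel considered in \cite[Section 4.2]{abbe} recovers the known binary case \cite{bc,matus,as}.

\begin{corol}
Let $Z$ be a random vector in $\F_2^m$ such that every $H(Z[S])$ is an integer. Then $Z$ is uniform on an affine subspace, and $S\mapsto H(Z[S])$ is the rank function of a binary matroid.
\end{corol}

\begin{proof}
Let $Y=X+Z$, with $X$ uniform and independent of $Z$. Then $Y$ is independent of $Z$, so $H(X[S]\mid Y)=H(Z[S])$ and the UMIF is integer valued. Take $A$ with rows spanning $V$. The vector $AZ=AX+AY$ is both a function of $Y$ and independent of $Y$, hence constant. By Theorem \ref{iso}, $H(Z)=m-\rank A=\dim\ker A$. So $Z$ is uniform on a coset of $\ker A$, and $H(Z[S])=\rank G_S$ for any matrix $G$ whose rows span $\ker A$.
\end{proof}

\end{document}
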